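\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ood}{\mathrm{ood}}
\newcommand{\Br}{B_{\mathrm{rank}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Gap between Rank Regularization\\ and Weight Decay via Mean Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The choice of regularizer can decide whether a classifier survives a change of domain. Shi, Ming, Fan, Sala and Liang showed this in a linear model with $r$ invariant features and many spurious ones: a rank constraint gives perfect out-of-domain accuracy, whereas weight decay gives accuracy at most $e^{-r/10}$. We give a short proof of their theorem. Comparing the weight-decay solution with two multiples of the training mean shows that it nearly points along that mean, and hence away from the test mean. No individual weight has to be estimated, and the only tool beyond the inequalities of Jensen, Markov and Cauchy--Schwarz is Hoeffding's lemma. The proof also lowers the required regularization strength from order $\sqrt r\,e^{-\sqrt r/5}$ to $e^{-r/10}$.
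\end{abstract}

\section{Introduction}

A feature that predicts the label during training may mislead the classifier after deployment. To reduce the use of such features, Shi et al.~\cite{shi} add to empirical risk minimization (ERM) a penalty that favors low-rank representations. Their main theorem, the proposition in \cite[Section~4]{shi}, concerns a model in which spurious correlations change sign between the in-domain (ID) and out-of-domain (OOD) distributions. It says that ERM with bounded rank makes no OOD errors, while ERM with weight decay is almost always wrong.

Nearly all the work lies in the second claim. The proof in~\cite{shi}, the only earlier one we know, first uses symmetry to reduce the solution to an invariant weight $\alpha$ and a spurious weight $\beta$. It then establishes four estimates: $\beta<\alpha$, $\beta\ge0$, $\alpha<1/\sqrt r$, and an upper bound on $\alpha/\beta$. These use the stationarity equations, stochastic dominance, conditioning on two tail events, and a bound on a ratio of expectations. Accuracy, however, depends only on the direction of the solution, which suggests a question:
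\begin{center}
\textit{Can we locate that direction without estimating any of the weights?}
\end{center}
Two comparisons of objective values turn out to be enough. This paper offers the following.
\begin{itemize}
\item \textbf{A short proof.} One comparison bounds the length of the solution, and the other bounds its angle to the training mean. Together they replace the symmetry reduction and all four estimates.
\item \textbf{The full theorem, under weaker hypotheses.} The conclusion holds for every regularization strength $\lambda\ge e^{-r/10}$, with no unspecified constants.
\end{itemize}

\section{Method}

\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and $\|w\|_0$ for the number of nonzero entries of $w$. The logistic loss $\ell(s)=\ln(1+e^{-s})$ is convex and strictly decreasing, and $0<\ell(s)\le e^{-s}$. Hoeffding's lemma~\cite{hoeffding} states that a random variable $X$ with values in $[0,1]$ satisfies
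\begin{equation}\label{eq:hoeffding}
\EE e^{sX}\le e^{s\EE X+s^2/8}\qquad\text{for all }s\in\RR .
\end{equation}

\subsection{Method description}
\paragraph{Intuition.} Let $\mu$ be the training mean of the feature vector multiplied by the label. Jensen's inequality, used once in each direction, places the training risk of $w$ between
\[
\ell\bigl(\ip w\mu\bigr)\qquad\text{and}\qquad \ell\bigl(\ip w\mu-\|w\|^2/4\bigr).
\]
Rotating $w$ onto the direction of $\mu$ leaves the weight-decay penalty unchanged. At an optimum, therefore, this rotation can increase $\ip w\mu$ by at most $\|w\|^2/4$. Weight decay keeps $w$ short compared with $\mu$, so the angle of rotation must be small.

\section{Theoretical Analysis}\label{sec:theory}

\paragraph{Data distributions.} We use the model of~\cite{shi}. An example has a label $y\in\{\pm1\}$ and features $\tilde z\in\RR^d$, and $z=y\tilde z$ has independent coordinates. The indices are split into an invariant set $R$ of size $r$ and a spurious set $U$ of size $d-r$. Fix $0<\gamma<1/2$.
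\begin{itemize}
\item For $j\in R$, the coordinate $z_j$ is uniform on $[0,1]$ in both domains.
\item For $j\in U$, it is uniform on $[0,1]$ with probability $\frac12+\gamma$ (ID) or $\frac12-\gamma$ (OOD), and is otherwise uniform on $[-1,0]$.
\end{itemize}
The OOD accuracy of $w\ne0$ is $\PP_\ood[\ip wz\ge0]$; ties have probability zero. Throughout, we assume
\begin{equation}\label{eq:assume}
r\ge36,\qquad d\ge r+r/\gamma^2 .
\end{equation}
The means $\mu=\EE_\id z$ and $\nu=\EE_\ood z$ have entries $\frac12$ on $R$. On $U$ their entries are $\gamma$ and $-\gamma$, respectively. Hence
\begin{equation}\label{eq:means}
m:=\|\mu\|^2=\|\nu\|^2=\frac r4+(d-r)\gamma^2\ge\frac{5r}4\ge45,
\qquad
\ip\mu\nu=\frac r2-m\le-\frac{3m}5 .
\end{equation}

\paragraph{Objectives.} Let $\cL(w)=\EE_\id\,\ell(\ip wz)$. The two training problems are
\begin{align*}
\text{ERM-}\ell_2:&\qquad \min_w\ \cL^\lambda(w):=\cL(w)+\tfrac\lambda2\|w\|^2,\\
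\text{ERM-rank}:&\qquad \min_w\ \cL(w)\quad\text{subject to}\quad \|w\|_0\le\Br,\quad \|w\|\le M .
\end{align*}
Here $\|w\|_0$ is the rank of the representation $(w_j\tilde z_j)_{j\le d}$, and $M\in(0,\infty]$ is arbitrary. The problem in~\cite{shi} is the case $M=\infty$; we explain below why we also allow finite $M$. For $\lambda>0$, ERM-$\ell_2$ has a unique minimizer, because its objective is continuous, coercive and strictly convex.

\paragraph{Theoretical results.} The main step says that weight decay selects nearly the direction of $\mu$.

\begin{lemma}\label{lem:l2}
If $\lambda\ge e^{-r/10}$, the minimizer of ERM-$\ell_2$ is a positive multiple of a vector $v$ with $\|v\|^2=m$ and $\|v-\mu\|^2\le m/12$.
\end{lemma}

For the rank constraint we keep the exchange idea of~\cite{shi}. Moving all weights at once determines their signs as well as their support.

\begin{lemma}\label{lem:rank}
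If $1\le\Br\le r$, every minimizer of ERM-rank is nonzero, has nonnegative entries, and vanishes on $U$.
\end{lemma}

The theorem of Shi et al.\ follows in this form.

\begin{proposition}\label{prop:gap}
Assume \eqref{eq:assume}, $1\le\Br\le r$ and $\lambda\ge e^{-r/10}$. Every minimizer of ERM-rank has OOD accuracy $1$. The minimizer of ERM-$\ell_2$ has OOD accuracy at most $e^{-9m/100}\le e^{-r/10}$.
\end{proposition}

Appendix~\ref{app:proof} contains the complete proofs.

\paragraph{Discussions.} Proposition~\ref{prop:gap} contains the original statement. That statement assumes $d>r+r/\gamma^2$ and $3/\sqrt r<\gamma<1/2$. The latter forces $r>36$, so \eqref{eq:assume} holds. It also assumes $\lambda>c\sqrt r\,e^{-\sqrt r/5}$, with the constant $c$ left inside an $\Omega(\cdot)$. The ratio $e^{-r/10}/(\sqrt r\,e^{-\sqrt r/5})$ equals $e^{-12/5}/6<1/60$ at $r=36$ and then decreases to zero. Thus $c=1/60$ works for every admissible $r$, and any $c>0$ works for large $r$.

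The original statement needs one clarification. When $M=\infty$, the infimum of ERM-rank is $0$, approached by sending one invariant weight to infinity. It is not attained, so a claim about exact minimizers is vacuous. For every finite $M$, minimizers exist by compactness, and the proposition gives them accuracy exactly $1$. One can also keep $M=\infty$ and consider minimizing sequences. The ratio of the OOD density to the ID density is at most $K=\bigl(\frac{1+2\gamma}{1-2\gamma}\bigr)^{d-r}$, so
\[
\PP_\ood[\ip wz\le0]\le K\,\PP_\id[\ip wz\le0]\le K\cL(w)/\ln2 .
\]
The OOD accuracy therefore tends to $1$ along every minimizing sequence. The same bound shows that some lower bound on $\lambda$ is necessary: for fixed $r,d,\gamma$, we have $\min\cL^\lambda\to\inf\cL=0$ as $\lambda\to0$.

\section{Related Works}

\paragraph{Spurious features in linear models.} The model, the separation theorem and the exchange idea behind Lemma~\ref{lem:rank} are due to Shi et al.~\cite{shi}, who also finish with a Hoeffding-type tail bound. Tsipras et al.~\cite{tsipras} showed earlier, in the setting of adversarial robustness, that many weakly predictive features can outweigh a strong one. Other mechanisms that draw linear classifiers to spurious features are studied in~\cite{sagawa,nagarajan}. Li~\cite{li} analyzes logistic regression with weight decay on two binary features, where the objective splits into two scalar problems. Our contribution is the treatment of ERM-$\ell_2$ in the model of~\cite{shi} through Lemma~\ref{lem:l2}.

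\paragraph{Bounds on the expected logistic loss.} Both uses of Jensen's inequality are known from work on feature noise. The lower bound underlies the view of dropout as a regularizer~\cite{wager}. The upper bound by a moment generating function appears in van der Maaten et al.~\cite[Section~4.3]{maaten}, who also suggest Hoeffding's lemma for bounded noise, and in Wang et al.~\cite{wang} for Gaussian noise. Those papers use the upper bound as a training objective. Here the two bounds are played against each other to locate the minimizer of the exact objective.

\section{Conclusions}
In the model of Shi et al., weight decay fails because its solution stays close in direction to the training mean, which forms an obtuse angle with the test mean. The proof of this failure uses the distributions only through their means and one bound on their moment generating functions.

\newpage
\appendix
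\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Proof of Theoretical Analysis}\label{app:proof}

\subsection{Auxiliary lemma}

\begin{lemma}\label{lem:aux}
For every $w\in\RR^d$, in either domain,
\begin{equation}\label{eq:mgf}
\EE e^{\ip wz}\le\exp\bigl(\ip w{\EE z}+\|w\|^2/4\bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:sandwich}
\ell\bigl(\ip w\mu\bigr)\le\cL(w)\le\ell\bigl(\ip w\mu-\|w\|^2/4\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Generate $z_j$ as $u_j-b_j$, where $u_j$ is uniform on $[0,1]$, $b_j$ is Bernoulli (identically zero for $j\in R$), and all $2d$ variables are independent. Applying \eqref{eq:hoeffding} to each of them gives \eqref{eq:mgf}. Convexity of $\ell$ gives the lower bound in \eqref{eq:sandwich}. Concavity of the logarithm gives $\cL(w)\le\ln(1+\EE_\id e^{-\ip wz})$, and \eqref{eq:mgf} at $-w$ yields the upper bound.
\end{proof}

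\subsection{The ERM-\texorpdfstring{$\ell_2$}{l2} solution on the ID task}

\begin{proof}[Proof of Lemma~\ref{lem:l2}]
The minimizer is nonzero because $\nabla\cL^\lambda(0)=-\mu/2\ne0$. Write it as $tv$ with $t>0$ and $\|v\|^2=m$.

\emph{Length: compare with $\mu/8$.} By \eqref{eq:sandwich}, $m\ge5r/4$ and $r\ge36$,
\[
\cL(\mu/8)\le e^{-31m/256}\le e^{-3r/20}\le\lambda e^{-r/20}\le\lambda/4 .
\]
Hence $\frac\lambda2t^2m\le\cL^\lambda(tv)\le\cL^\lambda(\mu/8)\le\frac\lambda4+\frac\lambda2\cdot\frac m{64}$. As $m\ge45$, this gives $t^2\le\frac1{90}+\frac1{64}<\frac1{36}$.

\emph{Direction: compare with $t\mu$.} The vectors $tv$ and $t\mu$ pay the same penalty, so optimality and \eqref{eq:sandwich} give
\[
\ell\bigl(t\ip v\mu\bigr)\le\cL(tv)\le\cL(t\mu)\le\ell\bigl(tm-t^2m/4\bigr).
\]
Since $\ell$ is strictly decreasing, $\ip v\mu\ge m-tm/4$. Thus $\|v-\mu\|^2=2m-2\ip v\mu\le tm/2\le m/12$.
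\end{proof}

\subsection{The ERM-rank solution on the ID task}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $w$ be a minimizer. It is nonzero, since a small positive weight on one invariant feature has risk below $\cL(0)$. It has at most $r$ nonzero entries, so we can place their absolute values on distinct coordinates of $R$ to form a feasible vector $w'$. The variables $|z_j|$ are independent and uniform on $[0,1]$, so
\[
\cL(w')=\EE_\id\,\ell\Bigl(\sum_j|w_jz_j|\Bigr)\le\EE_\id\,\ell\Bigl(\sum_jw_jz_j\Bigr)=\cL(w).
\]
Optimality forces equality, and so $w_jz_j\ge0$ almost surely for every $j$. For $j\in R$ this means $w_j\ge0$. For $j\in U$ it means $w_j=0$, since $z_j$ takes each sign with positive probability.
\end{proof}

\subsection{OOD gap between the two objectives}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
By Lemma~\ref{lem:rank}, a minimizer $w$ of ERM-rank has $\ip wz>0$ almost surely in both domains.

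For ERM-$\ell_2$, take $v$ from Lemma~\ref{lem:l2}. By \eqref{eq:means} and Cauchy--Schwarz,
\[
\ip v\nu\le\ip\mu\nu+\|v-\mu\|\,\|\nu\|\le-\frac{3m}5+\frac m{\sqrt{12}}\le-\frac{3m}{10}.
\]
Markov's inequality, \eqref{eq:mgf} and $m\ge5r/4$ now give
\[
\PP_\ood[\ip vz\ge0]\le\EE_\ood\,e^{\frac35\ip vz}\le\exp\Bigl(-\frac{9m}{50}+\frac{9m}{100}\Bigr)=e^{-9m/100}\le e^{-r/10}.\qedhere
\]
\end{proof}

\end{document}
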